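# Post-processing under constraints when every iterate is deployed

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness constraints, like other expectation constraints, are often enforced by tuning Lagrange multipliers on a data stream. The violation of the resulting rule is governed by the gradient of a convex dual function. Known algorithms make this gradient nearly as small as $T^{-1/2}$ at their final output. We determine what is possible when a rule can be evaluated only by deploying it, so that every query counts. The dimension-free minimax cumulative violation is of exact order $T^{5/9}$, and it scales as the ninth root of the smoothness constant. The upper bound needs only a second moment. The lower bound holds for bounded feedback generated by actual Lagrangian decisions. We also find the best round-by-round rates. In $L^p$ the optimal exponent is $4/(8+p)$ for $1\le p\le 8/3$ and $3/8$ for $8/3\le p\le4$. It is $1/3$ if the guarantee must hold in all rounds simultaneously.

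## 1 Introduction

Post-processing makes a trained predictor satisfy a constraint by shifting its scores with a vector of multipliers. Chzhen, Hebiri and Taturyan (2024) developed this approach for regression under demographic parity without the sensitive attribute, and later for general expectation constraints (2025). They observed that the unfairness of the predictor is controlled by the *gradient* of the dual objective. This led them to the algorithms of Allen-Zhu (2018) and Foster et al. (2019), whose statistical and optimization costs add rather than multiply. The outcome is an online procedure whose final predictor has unfairness $\tilde O(T^{-1/2})$.

This guarantee does not cover the multipliers at which the procedure evaluates gradients. These points matter whenever the only way to evaluate a rule is to use it. An auditor may report only on decisions that were really taken, and a seller sees demand only at the posted prices (Roth et al., 2016). Every query is then a rule appl to a person. Bounding the *signed* sum of violations is not enough, because it lets unfairness in opposite directions cancel (Efroni et al., 2020). We therefore ask how small
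$$\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|$$
can be, where $w_1,\dots,w_T$ are the query points themselves. The best guarantee for query points that we know is due to Ghadimi and Lan (2016): a randomly selected query of their method has gradient $O(T^{-3/8})$. The usual statistical lower bound is $T^{-1/2}$. We show that the right answer per round is $T^{-4/9}$.

**Contributions.** **i)** We give an algorithm with cumulative violation $O(T^{5/9})$, and apply it to fair regression with feedback on deployed predictions only. **ii)** We prove a matching lower bound for all randomized algorithms. The bounds agree up to an absolute constant in horizon, noise, smoothness and radius. **iii)** We determine the optimal round-by-round exponent in $L^p$ for $1\le p\le4$, which has a phase transition at $p=8/3$, and the optimal exponent for simultaneous guarantees.

**Organization.** Section 2 defines the model and Section 3 explains the ideas and their origins. Section 4 gives the algorithm and Section 5 states the results. Proofs are in the appendix.

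**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbol $\tilde O$ hides powers of $\log T$. We set $\mathrm{LSE}_\beta(y)=\beta^{-1}\log\sum_je^{\beta y_j}$ and $\mathrm{prox}_\varphi(w)=\arg\min_v\{\varphi(v)+\frac12\|v-w\|^2\}$.

## 2 Problem setup

Taking decision $a$ for an individual $X$ produces a loss $r(X,a)$ and a constraint vector $c(X,a)\in\mathbb R^m$. A rule is feasible if its expected constraint vector lies in a closed convex set $\mathcal C\ni0$. Given multipliers $w\in\mathbb R^m$, the rule $\pi_w$ maximizes the score $\langle w,c(X,a)\rangle-r(X,a)$, or samples from its softmax.

Let $F(w)$ be the expected maximum, respectively log-sum-exp, of the scores. Then $F$ is convex and $\nabla F(w)$ is the expected constraint vector of $\pi_w$. The violation of $\pi_w$ and the dual objective are
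$$\mathcal U(w)=\mathrm{dist}(\nabla F(w),\mathcal C),\qquad \Phi=F+\psi,\qquad\text{where }\psi(w)=\max_{v\in\mathcal C}\langle -w,v\rangle .$$
For equality constraints, $\mathcal C=\{0\}$ and $\mathcal U(w)=\|\nabla F(w)\|$.

In round $t$, the algorithm deploys $w_t$, chosen from past feedback and internal randomness. It then observes only $g(w_t,X_t)$, where the $X_t$ are i.i.d. and include any randomness of the decision. Typically $g$ is the constraint vector of the decision taken.

**Assumption 2.1.** The function $F$ is convex with $M$-Lipschitz gradient, and $\Phi$ has a minimizer of norm at most $R$. For every $w$, we have $\mathbb Eg(w,X)=\nabla F(w)$ and $\mathbb E\|g(w,X)\|^2\le\sigma^2$.

The algorithm knows $T,M,R,\sigma$ and $\mathcal C$. We put
$$\kappa=MR/\sigma .$$
Since $\|\nabla F\|\le\sigma$, intersecting $\mathcal C$ with the ball of radius $\sigma$ leaves $\mathcal U$ unchanged and keeps every minimizer of $\Phi$ a minimizer. We assume this has been done.

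**Example 2.1 (Fair regression).** In the setting of Chzhen et al. (2024), $S\in\{1,\dots,K\}$ has probabilities $p_s$, and $t_s(x)=1-\mathbb P(S=s\mid X=x)/p_s$. Predictions lie on a grid $(y_\ell)$ of $2L+1$ points, and $r_\ell(x)=(\mathbb E[Y\mid X=x]-y_\ell)^2$. The rule is
$$\pi_w(\ell\mid x)\propto\exp\big(\beta(\langle w_\ell,t(x)\rangle-r_\ell(x))\big).$$
For the box $\mathcal C$ with tolerances $\varepsilon_s$,
$$\mathcal U(w)^2=\sum_{\ell,s}\Big(\big|\mathbb P(\hat Y=y_\ell\mid S=s)-\mathbb P(\hat Y=y_\ell)\big|-\varepsilon_s\Big)_+^2 ,$$
which is their measure of unfairness. An auditor who sees only $(\hat Y,S)$ can report $g_{\ell s}=\mathbb 1\{\hat Y=y_\ell\}(1-\mathbb 1\{S=s\}/p_s)$.

**Remark 2.1.** Suppose gradients can also be evaluated at multipliers that are not deployed, as in Chzhen et al. (2024). For $\mathcal C=\{0\}$ and $\kappa\le T$, one can run the method of Foster et al. (2019) on doubling epochs and deploy its latest output. The cumulative violation is then $\tilde O(\sigma\sqrt T)$. Our results measure what this access is worth.

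## 3 Our methodology

**One residual controls violation and risk.** Define
$$\rho(w)=\inf\big\{\|\nabla F(w)+s\|+M\|w-w'\|:\ w'\in\mathbb R^m,\ s\in\partial\psi(w')\big\}.$$
For equality constraints, $\rho(w)=\|\nabla F(w)\|$. The next lemma is a variant of the gradient-mapping bound of Chzhen et al. (2024, 2025).

**Lemma 3.1.** For every $w$, we have $\mathcal U(w)\le\rho(w)\le2\sigma$ and
$$\langle w,\nabla F(w)\rangle+\psi(w)\le(\|w\|+2\sigma/M)\,\rho(w).$$

**Where $5/9$ comes from.** Take $M=R=\sigma=1$. Finding a point with gradient $\varepsilon$ takes about $\varepsilon^{-2}$ samples. We spread them over $k\approx\varepsilon^{-1/2}$ accelerated steps, whose query points typically have gradient $k^{-3/2}=\varepsilon^{3/4}$. The search therefore costs $\varepsilon^{-5/4}$. Deploying its result afterwards costs $\varepsilon T$. The two costs balance at $\varepsilon=T^{-4/9}$.

**Why the search cannot be cheaper.** Our hard instance has $N$ types of decisions, which become available one after another. Each type has a hidden mean constraint vector of size $\gamma$. The next type appears only after the current one has been taken about $\gamma^{-2}$ times. A rule that takes the current type with probability $q$ has violation at least of order $q\gamma$. Each type thus costs $1/\gamma$, however slowly it is explored. Until the chain is finished, every round costs $\gamma/\sqrt N$. Smoothness permits $\gamma\approx N^{-3/2}$, which gives the same balance.

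**Relation to earlier work.** The inner loop is the method of Beck and Teboulle (2009), and its weighted bound on query gradients is essentially that of Ghadimi and Lan (2016). The outer loop is a form of the recursive regularization of Allen-Zhu (2018) and Foster et al. (2019). What we add on this side is the allocation of samples and the accounting of every query. Recent work on stationarity (Areces et al., 2026; Alacaoglu, 2026) concerns the output point.

The lower bounds start from the chains of Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015). We use a radial piece against large queries, as in Diakonikolas and Guzmán (2020), and smoothing by perturbation (Abernethy et al., 2014). The standard way to hide a link of a chain is to reveal it only rarely (Arjevani et al., 2023). We use this device in Theorem 5.3, but it needs very large feedback values. For Theorem 5.2 we introduce a different one. Each link is a cone, and its noise lies in the subspace that the cone penalizes, so a poor estimate of the link cannot lower it at all.

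## 4 Proposed algorithm

**Algorithm 1.** The input is an integer $J\ge0$. Set $c_0=0$. For $j=0,\dots,J$:

1. Set $\lambda_j=4^{j-J}M$, $\ D_j=4^{-j}R$, $\ k_j=(j+1)^22^{J-j}$ and $y_0=z_0=c_j$.
2. For $i=1,\dots,k_j$, with $\theta_i=2/(i+1)$:
   - deploy $x_i=(1-\theta_i)y_{i-1}+\theta_iz_{i-1}$ for $b_i=\lceil\sigma^2k_ji^2/(MD_j)^2\rceil$ rounds, and let $\hat g_i$ be the average feedback;
   - set $y_i=\mathrm{prox}_{\psi/(8M)}\big(x_i-\frac1{8M}(\hat g_i+\lambda_j(x_i-c_j))\big)$;
   - set $z_i=z_{i-1}+(y_i-x_i)/\theta_i$.
3. Set $c_{j+1}=y_{k_j}$.

Deploy $c_{J+1}$ in all remaining rounds. If round $T$ comes earlier, stop there.

The following lemma describes one pass through step 2, with arbitrary batches.

**Lemma 4.1.** Run $k$ iterations with centre $c$ and $0\le\lambda\le M$. Let $u$ minimize $\Phi_\lambda=\Phi+\frac\lambda2\|\cdot-c\|^2$. Suppose the errors $\xi_i=\hat g_i-\nabla F(x_i)$ have conditional mean zero. Put $G_i=8M(x_i-y_i)$ and $\Xi=\sum_ii^2\mathbb E\|\xi_i\|^2$. Then
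$$Mk^2\,\mathbb E[\Phi_\lambda(y_k)-\Phi_\lambda(u)]+M^2\max_i\mathbb E\|x_i-c\|^2+\sum_ii^2\,\mathbb E\|G_i\|^2\ \lesssim\ M^2\mathbb E\|c-u\|^2+\Xi .$$
Moreover, $\rho(x_i)\le2\|G_i\|+\|\xi_i\|+\lambda\|x_i-c\|$.

## 5 Theoretical guarantees

**Theorem 5.1 (Upper bound).** Let Assumption 2.1 hold and let $T^{-1/2}\le\kappa\le T$. With $J=\lfloor\frac29\log_2(T\kappa^2)\rfloor$, Algorithm 1 satisfies $\max_t\|w_t\|_{L^2}\lesssim R$ and
$$\sum_{t=1}^T\mathbb E\,\mathcal U(w_t)\le\sum_{t=1}^T\|\rho(w_t)\|_{L^2}\lesssim\sigma\kappa^{1/9}T^{5/9}.$$

**Theorem 5.2 (Lower bound).** Let $T^{-1/2}\le\kappa\le T$ and $\mathcal C=\{0\}$. For every randomized algorithm there is an instance satisfying Assumption 2.1, in dimension polynomial in $T$, on which
$$\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|\gtrsim\sigma\kappa^{1/9}T^{5/9}.$$
In this instance the decision maximizes $\langle w,c(X,a)\rangle-r(X,a)$, the feedback is its constraint vector, and $\|c(X,a)\|\le\sigma$ always.

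The minimax cumulative violation is therefore of order
$$\sigma^{8/9}(MR)^{1/9}T^{5/9}.$$
As $\kappa$ moves through its range, this grows from $\sigma\sqrt T$ to $\sigma T^{2/3}$. Smoothness enters the leading term, so statistical and optimization costs cannot be separated once queries are deployed.

**Corollary 5.1 (Fair regression).** In Example 2.1, let $\sigma^2=\sum_s(1-p_s)/p_s$. Suppose a dual solution has norm at most $R$, and that $\kappa=\beta\sigma R\in[1,T]$. Write $\mathcal R(\pi)=\mathbb E\sum_\ell r_\ell(X)\pi(\ell\mid X)$, and let $\mathcal R^\star$ be the least risk of a feasible rule on the grid. Using only the pairs $(\hat Y_t,S_t)$ as feedback, Algorithm 1 achieves
$$\sum_t\mathbb E\,\mathcal U(w_t)\lesssim\sigma\kappa^{1/9}T^{5/9},\qquad \sum_t\mathbb E\big(\mathcal R(\pi_{w_t})-\mathcal R^\star\big)_+\lesssim R\sigma\kappa^{1/9}T^{5/9}+\frac{T\log(2L+1)}\beta .$$

**Extension to round-by-round guarantees.** A cumulative bound tolerates rare rounds with large violation. To quantify the cost of excluding them, take $\mathcal C=\{0\}$ and $M=R=\sigma=1$.

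Call $\alpha$ *attainable in $L^p$* if, for every $T$, some algorithm ensures
$$(\mathbb E\|\nabla F(w_t)\|^p)^{1/p}\le T^{o(1)}\,t^{-\alpha}\quad\text{for all }t\le T,$$
uniformly over dimensions and over instances satisfying Assumption 2.1. For $p=\infty$, require instead that with probability at least $0.99$, the bound $\|\nabla F(w_t)\|\le T^{o(1)}t^{-\alpha}$ holds for all $t\le T$ simultaneously.

**Theorem 5.3.** The largest attainable exponent is
$$\alpha_p=\begin{cases}4/(8+p),&1\le p\le8/3,\\ 3/8,&8/3\le p\le4,\\ 1/3,&p=\infty.\end{cases}$$
In each case the factor $T^{o(1)}$ can be taken polylogarithmic.

In particular, the optimal rate for $\mathbb E\|\nabla F(w_t)\|^2$ is $t^{-4/5}$. For $p=\infty$, gradient descent with growing batches and robust averaging is optimal, so acceleration does not improve the exponent.

## 6 Conclusion

Finding one nearly feasible rule and remaining nearly feasible while finding it have different minimax rates. For cumulative violation, the gap is a factor $(\kappa\sqrt T)^{1/9}$, up to logarithms.

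**Limitations.** The lower bounds concern general constraints in high dimension. We do not claim them for the particular softmax dual of Example 2.1. The lower bounds in Theorem 5.3 use feedback that has a bounded second moment but large rare values. For $4<p<\infty$, our proofs give only $1/3\le\alpha_p\le3/8$. Constants are not optimized, and we report no experiments.

## A Proofs for Sections 3 and 4

**Proof of Lemma 3.1.** If $s\in\partial\psi(w')$, then $-s\in\mathcal C$, $\|s\|\le\sigma$ and $\psi(w')=\langle s,w'\rangle$. This gives $\mathcal U\le\rho$, and taking $w'=w$ gives $\rho\le2\sigma$. Since $\psi$ is $\sigma$-Lipschitz, $\psi(w)\le\langle s,w\rangle+2\sigma\|w-w'\|$. Add $\langle w,\nabla F(w)\rangle$, apply Cauchy–Schwarz and take the infimum. ∎

**Proof of Lemma 4.1.** Put $H=8M$. By the definition of $y_i$,
$$s_i:=G_i-\hat g_i-\lambda(x_i-c)\in\partial\psi(y_i).$$
Using $(w',s)=(y_i,s_i)$ in the definition of $\rho$ proves the last claim.

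The smooth part of $\Phi_\lambda$ is convex and $2M$-smooth. Hence, for every $v$,
$$\Phi_\lambda(y_i)\le\Phi_\lambda(v)+\langle G_i-\xi_i,y_i-v\rangle+\frac{\|G_i\|^2}{8H}.$$
Take $v=(1-\theta_i)y_{i-1}+\theta_iu$, so that $y_i-v=\theta_i(z_{i-1}-u)-G_i/H$. The update of $z_i$ gives
$$\theta_i\langle G_i,z_{i-1}-u\rangle=\frac{H\theta_i^2}2\big(\|z_{i-1}-u\|^2-\|z_i-u\|^2\big)+\frac{\|G_i\|^2}{2H}.$$
Also $\langle\xi_i,G_i\rangle\le\frac18\|G_i\|^2+2\|\xi_i\|^2$ and $\mathbb E\langle\xi_i,z_{i-1}-u\rangle=0$. With $\Delta_i=\mathbb E[\Phi_\lambda(y_i)-\Phi_\lambda(u)]\ge0$, we obtain
$$\Delta_i\le(1-\theta_i)\Delta_{i-1}+\frac{H\theta_i^2}2\mathbb E\big[\|z_{i-1}-u\|^2-\|z_i-u\|^2\big]-\frac{\mathbb E\|G_i\|^2}{4H}+\frac{2\mathbb E\|\xi_i\|^2}H .$$

Multiply by $H/\theta_i^2$ and sum, using $\theta_1=1$ and $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$. For every $n\le k$,
$$Mn^2\Delta_n+M^2\mathbb E\|z_n-u\|^2+\sum_{i\le n}i^2\mathbb E\|G_i\|^2\lesssim M^2\mathbb E\|c-u\|^2+\Xi .$$
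Finally, $y_i=(1-\theta_i)y_{i-1}+\theta_iz_i$. Thus $x_i$ is a deterministic convex combination of $z_0,\dots,z_{i-1}$, which bounds $\mathbb E\|x_i-c\|^2$. ∎

## B Proofs of the upper bounds

**Proof of Theorem 5.1.** We analyze the complete run, since stopping at $T$ only removes terms. Put $\varepsilon=4^{-J}MR$, so that $\varepsilon=\lambda_jD_j$ for all $j$. Let $u_j=\mathrm{prox}_{\Phi/\lambda_j}(c_j)$ and $a_j=\|c_j-u_j\|_{L^2}/D_j$.

*Part I: the centres.* In stage $j$ we have $\Xi\le\sum_ii^2\sigma^2/b_i\le(MD_j)^2$. Lemma 4.1 and strong convexity give
$$\|c_{j+1}-u_j\|_{L^2}\lesssim(1+a_j)D_j/(j+1)^2.\tag{1}$$

The vector $v_j=\lambda_j(c_j-u_j)$ belongs to $\partial\Phi(u_j)$. Hence $u_j=\mathrm{prox}_{\Phi/\lambda}(u_j+v_j/\lambda)$ for every $\lambda>0$. Both $\mathrm{prox}$ and $\mathrm{Id}-\mathrm{prox}$ are nonexpansive, so
$$\lambda_{j+1}\|c_{j+1}-u_{j+1}\|\le\|v_j\|+\lambda_{j+1}\|c_{j+1}-u_j\|.$$
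Together with (1), this yields $1+a_{j+1}\le(1+a_j)(1+C/(j+1)^2)$.

Comparing $u_0$ with a minimizer of $\Phi$ shows that $a_0\le1$. Therefore $a_j\lesssim1$ for all $j$. It follows that $\|c_{j+1}-c_j\|_{L^2}\lesssim D_j$, and Lemma 4.1 gives $\|w_t\|_{L^2}\lesssim R$. Taking $w'=u_J$ in the definition of $\rho$,
$$\|\rho(c_{J+1})\|_{L^2}\le\|v_J\|_{L^2}+2M\|c_{J+1}-u_J\|_{L^2}\lesssim\varepsilon.\tag{2}$$

*Part II: the queries.* By Lemmas 3.1 and 4.1, in stage $j$ we can write
$$\|\rho(x_i)\|_{L^2}\le r_i+C\varepsilon,\qquad0\le r_i\le2\sigma,\qquad\sum_ii^2r_i^2\lesssim(MD_j)^2 .$$
Split the sum of the $r_i$ at $n=\lfloor(MD_j/\sigma)^{2/3}\rfloor$. Cauchy–Schwarz gives
$$\sum_ir_i\lesssim\sigma n+\frac{MD_j}{\sqrt{n+1}}\lesssim\sigma^{1/3}(MD_j)^{2/3},\qquad\sum_ii^2r_i\lesssim k_j^{3/2}MD_j .$$
Consequently,
$$\sum_ib_ir_i\lesssim\sigma^{1/3}(MD_j)^{2/3}+\frac{\sigma^2k_j^{5/2}}{MD_j}=\sigma\kappa^{2/3}4^{-2j/3}+\frac{\sigma2^{5J/2}}\kappa(j+1)^52^{-j/2}.$$

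Sum over $j$, and add $C\varepsilon$ for each of the $T$ rounds:
$$\sum_t\|\rho(w_t)\|_{L^2}\lesssim\sigma\big(\kappa^{2/3}+2^{5J/2}/\kappa+T\kappa4^{-J}\big).$$
Since $2^J\asymp(T\kappa^2)^{2/9}$, the last two terms are of order $\kappa^{1/9}T^{5/9}$. The first is no larger, because $\kappa\le T$. ∎

**Proof of Corollary 5.1.** Given $X$, the prediction is independent of $S$. The feedback is therefore unbiased, and $\mathbb E\|g\|^2=\sigma^2$. The Hessian of $F$ has norm at most $\beta\,\mathbb E\|t(X)\|^2\le\beta\sigma^2=:M$. Theorem 5.1 gives the first bound.

The variational formula for log-sum-exp gives
$$\mathcal R(\pi_w)\le\langle w,\nabla F(w)\rangle-F(w)+\log(2L+1)/\beta .$$
It also gives $F(w)\ge-\psi(w)-\mathcal R(\pi)$ for every feasible $\pi$. Combine these inequalities with Lemma 3.1, Cauchy–Schwarz and $\sigma/M\le R$. ∎

## C Proof of the lower bound

We prove Theorem 5.2 by averaging over a random instance, so we may fix the algorithm's internal randomness. Replacing $F(w)$ by $\frac{\sigma R}2F(w/R)$ shows that it suffices to treat $\sigma=2$, $R=1$ and $M=2\kappa$.

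We use the following standard bound. If $e$ is uniform on the unit sphere of an $n$-dimensional subspace, then for any fixed $w$,
$$\mathbb P(|\langle e,w\rangle|>\eta\|w\|)\le2e^{-n\eta^2/2}.\tag{3}$$

**The instance.** Set
$$N=\lfloor(T\kappa^2)^{2/9}\rfloor,\qquad\gamma=\frac{(\kappa/T)^{1/3}}{1250},\qquad\delta=\frac1{48N^{3/2}},\qquad\Delta=\gamma\delta .$$
Integers $d\ge N^2/\Delta^2$ and $m>Nd$ are chosen below. Let $e_1,\dots,e_N$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Independently, let $[Q_1,\dots,Q_N]$ be a uniformly random matrix with orthonormal columns, where $Q_j\in\mathbb R^{m\times d}$. Write $w^j=Q_j^\top w$.

An individual consists of the following independent variables:

- vectors $Z_j\in\{\pm d^{-1/2}\}^d$, for $1\le j\le N$, with independent coordinates and mean $\gamma e_j$;
- scalars $\zeta_0,\dots,\zeta_N$ with a smooth density supported in $[0,\Delta]$ and bounded by $2/\Delta$.

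Define
$$\ell_0(w)=3\gamma\sqrt{\delta^2+\|w\|^2}-2\gamma,\qquad\ell_j(w)=\langle Z_j,w^j\rangle+\frac\gamma2\sqrt{\delta^2+\|w^j\|^2}-3j\Delta,$$
and $F(w)=\mathbb E\max_{0\le j\le N}(\ell_j(w)+\zeta_j)$. The feedback is $\nabla\ell_A(w)$, where $A$ is the maximizing index. It is unbiased and has norm at most $2$.

Since $\sqrt{\delta^2+\|y\|^2}=\max_{\|u\|\le1}\{\langle u,y\rangle+\delta\sqrt{1-\|u\|^2}\}$, this is a Lagrangian rule with decisions $a=(j,u)$. The feedback is its constraint vector.

**Radius and smoothness.** We have $F(0)<0$, while $F(w)\ge\ell_0(w)>0$ for $\|w\|\ge1$. So $F$ has a minimizer in the unit ball.

Let $\Psi(y)=\mathbb E\max_j(y_j+\zeta_j)$. Its $j$-th partial derivative is the probability that $j$ is the maximizer. Its Hessian therefore has diagonal entries at most $2/\Delta$, nonpositive off-diagonal entries and zero row sums. Hence $\|\nabla^2\Psi\|_{\rm op}\le4/\Delta$.

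For a unit vector $v$ and $j\ge1$,
$$\mathbb E\langle\nabla\ell_j,v\rangle^2\le(9\gamma^2/4+1/d)\|v^j\|^2\le3\gamma^2\|v^j\|^2 .$$
Also $\langle\nabla\ell_0,v\rangle^2\le9\gamma^2$, and every $\ell_j$ has Hessian at most $3\gamma/\delta$. By the chain rule,
$$\langle v,\nabla^2F\,v\rangle\le\frac4\Delta\cdot12\gamma^2+\frac{3\gamma}\delta\le2500\,\gamma N^{3/2}\le2\kappa .$$

**Lemma C.1.** Suppose $\langle e_j,w^j\rangle\ge-\|w^j\|/4$ for some $j\ge1$. Then $\|\nabla F(w)\|\ge N\Delta$, and at $w$ we have $\mathbb P(A=j)\le3\|\nabla F(w)\|/\gamma$.

*Proof.* Let $\bar w=-\frac1{4\sqrt N}\sum_iQ_ie_i$, which has norm $1/4$. Then $\ell_0(\bar w)\le-\gamma$, and for $i\ge1$,
$$\ell_i(\bar w)+\zeta_i\le-\frac\gamma{8\sqrt N}-\frac{3\Delta}2+|\langle Z_i,e_i\rangle-\gamma| .$$
The last term has mean at most $d^{-1/2}\le\Delta/N$. Hence $F(\bar w)\le-\gamma/(8\sqrt N)=-6N\Delta$.

The hypothesis gives $F(w)\ge\mathbb E\ell_j(w)\ge-3N\Delta$. If $\|w\|\ge2$, then also $F(w)\ge\ell_0(w)\ge2\gamma\|w\|$. Whether $\|w\|\le2$ or $\|w\|\ge2$, the inequality $\|\nabla F(w)\|\,\|w-\bar w\|\ge F(w)-F(\bar w)$ proves the first claim.

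For the second claim, let $n=w^j/\|w^j\|$, with $n=0$ if $w^j=0$. Put $v=Q_j(e_j+n/4)$. Then $\|v\|\le5/4$ and $\langle w,v\rangle\ge0$. Thus $\langle\nabla\ell_0,v\rangle\ge0$, and $\langle\nabla\ell_i,v\rangle=0$ for $i\notin\{0,j\}$. Moreover,
$$\langle\nabla\ell_j,v\rangle\ge\tfrac{15}{16}\gamma-|\langle Z_j-\gamma e_j,v^j\rangle| .$$
Taking expectations gives $\frac54\|\nabla F(w)\|\ge\frac{15}{16}\gamma\,\mathbb P(A=j)-\frac54d^{-1/2}$. We conclude using $d^{-1/2}\le N\Delta\le\|\nabla F(w)\|$. ∎

Let $A_t$ be the maximizing index in round $t$, and let $Z_{t,j}$ be the vectors of that round. Let $n_t(j)$ count the occurrences of $j$ in $A_1,\dots,A_{t-1}$. Put $k=\lfloor1/(64\gamma^2)\rfloor$.

**Lemma C.2.** For suitable $d$ and $m$, polynomial in $T$, the following hold with probability at least $1/2$, for all $t\le T$ and $1\le j\le N$:

- (a) if $n_t(j)\le k$, then $\langle e_j,w_t^j\rangle\ge-\|w_t^j\|/4$;
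- (b) if $n_t(j)=0$, then $\|w_t^j\|\le\delta\|w_t\|/8$;
- (c) $|\langle Z_{t,j}-\gamma e_j,w_t^j\rangle|\le\gamma\|w_t^j\|/4$.

*Proof.* Fix a deterministic word $a\in\{0,\dots,N\}^{t-1}$. Let $w(a)$ be the $t$-th query when, in each round $s<t$, the algorithm is fed the gradient of $\ell_{a_s}$ at its query. Then $w(a)$ depends only on $(Q_{a_s},Z_{s,a_s})$ for the rounds with $a_s\ne0$. The actual query is $w(A_1,\dots,A_{t-1})$. It therefore suffices to bound the failure probabilities for each fixed word and take a union bound.

For (a), suppose $j$ occurs at most $k$ times in $a$. Let $\mathbb P_0$ be the law under which the corresponding vectors $Z_{s,j}$ are uniform instead. Under $\mathbb P_0$, the vector $w(a)^j$ is independent of $e_j$. Hoeffding's inequality bounds the failure probability by $e^{-d/32}$. The likelihood ratio $d\mathbb P/d\mathbb P_0$ has second moment at most $(1+\gamma^2)^{kd}\le e^{d/64}$. By Cauchy–Schwarz, the true failure probability is at most $e^{-d/128}$.

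For (b), suppose $j$ does not occur in $a$. Condition on all variables other than $Q_j$, which fixes $w(a)$. Each column of $Q_j$ is uniform on the unit sphere of a subspace of dimension at least $m-Nd$. By (3), the failure probability is at most $2d\exp(-(m-Nd)\delta^2/(128d))$.

For (c), the vector $Z_{t,j}$ is fresh given the instance. Hoeffding's inequality gives $2e^{-\gamma^2d/32}$.

There are at most $TN(N+1)^T$ triples $(t,j,a)$, and both $N$ and $1/\gamma$ are polynomial in $T$. Choose first $d$ and then $m$ polynomially large. ∎

**End of the proof.** Let $J_t$ be the least $j\ge1$ with $n_t(j)\le k$, or $N+1$ if there is none. We claim that $A_t\le J_t$ for all $t$, on the event of Lemma C.2.

By induction, $n_t(j)=0$ for every $j>J_t$. If $\|w_t\|\ge2$, then (c) gives $\ell_j+\zeta_j<2\gamma\|w_t\|\le\ell_0$ for all $j\ge1$, so $A_t=0$. Otherwise, suppose $J_t\le N$. Properties (a) and (c) give $\ell_{J_t}(w_t)\ge-3J_t\Delta$. For $j>J_t$, properties (b) and (c) give
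$$\ell_j(w_t)+\zeta_j\le\tfrac74\gamma\|w_t^j\|+\tfrac32\Delta-3j\Delta\le2\Delta-3j\Delta<-3J_t\Delta .$$
This proves the claim.

Consequently, one of two things happens on that event.

- If $J_{T+1}\le N$, Lemma C.1 gives $\sum_t\|\nabla F(w_t)\|\ge TN\Delta$.
- If $J_{T+1}=N+1$, the first $k+1$ occurrences of each $j$ took place while $J_t=j$. There are then at least $N/(64\gamma^2)$ rounds in which $A_t=J_t\le N$ and (a) holds for $j=J_t$.

Let $V=\mathbb E\sum_t\|\nabla F(w_t)\|$. Whether (a) holds in round $t$ is determined before the $t$-th individual is drawn. By Lemma C.1, the expected number of rounds described in the second case is at most $3V/\gamma$. Markov's inequality now gives
$$\frac12\le\frac V{TN\Delta}+\frac{192\,\gamma V}N .$$
Therefore $V\gtrsim\min\{T\gamma/\sqrt N,\ N/\gamma\}\asymp\kappa^{1/9}T^{5/9}$. ∎

## D Proof of Theorem 5.3

Throughout, $\psi=0$ and $M=R=\sigma=1$, so $\|\nabla F\|\le1$.

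We use median-of-means estimation (Minsker, 2015). From $O(h^{-2}\log(1/\eta))$ responses at a point $x$, it estimates $\nabla F(x)$ within $h\le1$ with probability at least $1-\eta$, in any dimension. We take $\eta=T^{-A}$ for a sufficiently large constant $A$.

### D.1 Upper bounds for $p\le4$

**Scheduling.** Let $\varepsilon_0=1,\varepsilon_1,\dots$ decrease geometrically. Call $\sum\|\nabla F(w_t)\|^p$ the cost of a set of rounds. Suppose we have phases $l=1,2,\dots$ such that phase $l$:

- uses at most $n_l$ rounds, where $\varepsilon_l^{-1/\alpha}\le n_l=\tilde O(\varepsilon_l^{-1/\alpha})$;
- has expected cost $\tilde O(\varepsilon_l^{p-1/\alpha})$;
- returns a point with $\mathbb E\|\nabla F\|^p=\tilde O(\varepsilon_l^p)$.

Reserve $2n_l$ rounds for phase $l$, and start it at a uniformly random one of the first $n_l$. In the unused rounds, deploy the previous output, initially $0$. Each reserved round $t$ then has expected cost $\tilde O(\varepsilon_l^p)$, and $t=\tilde O(\varepsilon_l^{-1/\alpha})$. Hence $\alpha$ is attainable. Only phases with $\varepsilon_l^{-1/\alpha}=O(T)$ are needed.

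**Adaptive batches.** We replace a batch of nominal size $b$ at $x$ by the following *probe*. For $h=1,\frac12,\frac14,\dots$, estimate $\nabla F(x)$ within $h$. Stop when the estimate has norm at least $2h$, or when $h\le b^{-1/2}$. Return the average of $\lceil K/h^2\rceil$ fresh responses, where $K=\tilde O(1)$ is chosen below.

If all estimates are accurate, the final $h$ satisfies
$$\|\nabla F(x)\|/6\le h\le\max\{\|\nabla F(x)\|,b^{-1/2}\}.\tag{4}$$
Thus, for $b$ polynomial in $T$, the probe is unbiased with variance at most $(\|\nabla F(x)\|^2+2/b)/K$. It uses $\tilde O(b)$ rounds always, and $\tilde O(\min\{b,\|\nabla F(x)\|^{-2}\})$ rounds in expectation.

Consider Lemma 4.1 with probes, and put $S=\sum_ii^2\mathbb E\|\nabla F(x_i)\|^2$. Then
$$S\lesssim(1+\lambda^2k^3)(\mathbb E\|c-u\|^2+\Xi),\qquad\Xi\le\Big(S+2\sum_ii^2/b_i\Big)\Big/K .$$
In our uses, $\lambda^2k^3=\tilde O(1)$. Taking $K$ to be a large multiple of $1+\lambda^2k^3$ gives
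$$\Xi\lesssim\mathbb E\|c-u\|^2+\sum_ii^2/b_i,\qquad S=\tilde O\Big(\mathbb E\|c-u\|^2+\sum_ii^2/b_i\Big).\tag{5}$$
For $2\le p\le4$, Jensen's inequality bounds the expected cost of iterations $n\le i<2n$ by
$$\tilde O\Big(\sum_{n\le i<2n}\mathbb E\|\nabla F(x_i)\|^{p-2}\Big)=\tilde O\big(n^{4-3p/2}S^{(p-2)/2}\big).\tag{6}$$

**The range $p\le8/3$.** Let $\varepsilon=4^{-J}$ and run Algorithm 1 with probes. By (5), Part I of Appendix B remains valid, and $S=\tilde O(D_j^2)$ in stage $j$. The run takes $\tilde O(\sum_jk_j^4/D_j^2)=\tilde O(\varepsilon^{-2})$ rounds.

Stage $j$ has expected cost $\tilde O(k_j^{4-3p/2}D_j^{p-2})$. For $p\ge2$, this follows by summing (6) over dyadic $n$. For $p\le2$, use $b_i\le2k_ji^2/D_j^2$ and Hölder's inequality:
$$\sum_ii^2\,\mathbb E\|\nabla F(x_i)\|^p\le k_j^{3-3p/2}S^{p/2}.$$
Since $k_j=\tilde O(\sqrt{D_j/\varepsilon})$ and $D_j\le1$, the whole run costs $\tilde O(\varepsilon^{p-(8+p)/4})$.

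Phase $J$ makes $O(\log T)$ independent runs. It probes their outputs with $b=\varepsilon^{-2}$ and returns the one with the smallest final $h$. By (2), these probes cost $\tilde O(\varepsilon^{p-2})$. By (2), (4) and Markov's inequality, the returned gradient is $O(\varepsilon)$ except with probability $T^{-4}$. The scheduling conditions hold with $\alpha=4/(8+p)$.

**The range $8/3\le p\le4$.** Maintain $O(\log T)$ independent inner loops with $c=0$, $\lambda=0$ and probes of nominal size $b_i=i^3$. They are never restarted. By (5), each has $S=\tilde O(1)$.

Phase $l$ performs iterations $n\le i<2n$ of every loop, where $n=2^{l-1}$. Put $\varepsilon_l=(2n)^{-3/2}$. The phase takes $\tilde O(n^4)=\tilde O(\varepsilon_l^{-8/3})$ rounds. By (6), it costs $\tilde O(\varepsilon_l^{p-8/3})$.

With probability at least $1/2$, a given loop visits a point with gradient $\tilde O(\varepsilon_l)$ during the phase. Return the probed point with the smallest final $h$. As before, the scheduling conditions hold, now with $\alpha=3/8$.

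### D.2 Lower bounds for finite $p$

Let $\varphi$ be convex and $1$-Lipschitz, with a minimizer in the unit ball. Its Moreau envelope $F(w)=\min_v\{\varphi(v)+\frac12\|w-v\|^2\}$ is $1$-smooth and has the same minimizers. For $v=\mathrm{prox}_\varphi(w)$, we have $\nabla F(w)=w-v\in\partial\varphi(v)$.

Draw $\omega_t$ uniformly from $[0,1]$. Call round $t$ *informative* if $\omega_t<\|\nabla F(w_t)\|^2$. The feedback is $\nabla F(w_t)/\|\nabla F(w_t)\|^2$ in informative rounds and $0$ otherwise. Assumption 2.1 holds.

Take uniformly random orthonormal vectors $e_1,\dots,e_N$, and let $\delta=1/(8N^{3/2})$ and $\gamma\le1/2$. Define
$$\varphi(v)=\gamma\max\Big\{2\|v\|-1,\ \max_j(\langle e_j,v\rangle-j\delta)\Big\}.$$
Its minimizers have norm at most $1/2$.

Let $a_t$ be the largest index active at $\mathrm{prox}_\varphi(w_t)$, or $0$ if there is none. Deleting the pieces after $a_t$ does not change this proximal point. So the gradient can be computed from $w_t$ and $e_1,\dots,e_{a_t}$.

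Let $k_t$ be the largest $a_s$ over informative rounds $s<t$, initially $0$. As in Lemma C.2, fix the word recording the informative rounds and their indices, apply (3), and take a union bound. For large $m$, with probability at least $1/2$,
$$|\langle e_j,w_t\rangle|\le\delta\|w_t\|/8\qquad\text{for all }t\le T,\ j>k_t.\tag{7}$$

Consider a round in which (7) holds and $k_t<N$. Write $v=\mathrm{prox}_\varphi(w_t)$, $h=\|\nabla F(w_t)\|$ and $r=(a_t-k_t)_+$. We claim that
$$h\ge\gamma N\delta/3,\qquad r\le1+\min\big\{3(h/\delta)^{2/3},\,2\sqrt{\gamma/\delta}\big\}.\tag{8}$$

If $\|v\|>1$, only the radial piece is active, so $h=2\gamma$ and $r=0$. Otherwise $\|w_t\|\le2$, and $|\langle e_j,w_t\rangle|\le\delta/4$ for $j>k_t$. The $N$-th piece then gives $\varphi(v)\ge-\gamma(\delta/4+h+N\delta)$. At $\bar v=-\frac1{4\sqrt N}\sum_je_j$ we have $\varphi(\bar v)\le-2\gamma N\delta$. The subgradient inequality $\frac54h\ge\varphi(v)-\varphi(\bar v)$ proves the first bound.

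For the second bound, write $w_t-v=\gamma\sum_jq_je_j+\mu v$, with $q_j,\mu\ge0$ and $\sum_jq_j\le1$. This shows that $\langle e_j,v\rangle\le\delta/4$ for $j>k_t$. For $k_t<j<a_t$, activity of $a_t$ gives $\langle e_j,v\rangle\le\delta/4-(a_t-j)\delta<0$. Hence
$$\gamma q_j\ge\langle e_j,w_t-v\rangle\ge(a_t-j)\delta/2 .$$
Summing these inequalities gives $\gamma\ge\delta(r-1)_+^2/4$. Summing their squares gives $h^2\ge\delta^2(r-1)_+^3/12$. This proves (8).

The conditional expected increase of $k_t$ is $h^2r$. Suppose (8) implies $h^2r\le Wh^p$. On the event (7), either $k_t$ reaches $N$, or every round has $h\ge\gamma N\delta/3$. Markov's inequality, as in Appendix C, gives
$$V_p:=\mathbb E\sum_t\|\nabla F(w_t)\|^p\gtrsim\min\{T(\gamma N\delta)^p,\ N/W\}.$$

- For $1\le p\le2$, take $\gamma=\delta$. Then $r\le3$ and $h\le2\delta$, so we may take $W\asymp\delta^{2-p}$. This gives $V_p\gtrsim\min\{TN^{-2p},N^{4-3p/2}\}$. Choose $N\asymp T^{2/(8+p)}$.
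- For $2\le p\le8/3$, take $\gamma=1/(2N)$. Then $h\ge\delta/6$, so
$$r\lesssim\min\{(h/\delta)^{2/3},N^{1/4}\}\le(h/\delta)^{p-2}N^{1-3p/8}.$$
This gives $V_p\gtrsim\min\{TN^{-3p/2},N^{3-9p/8}\}$. Choose $N\asymp T^{8/(24+3p)}$.

In both cases,
$$V_p\gtrsim T^{(8-3p)/(8+p)} .$$
An attainable $\alpha$ gives $V_p\le T^{(1-\alpha p)_++o(1)}$. Hence $\alpha\le4/(8+p)$ for $p<8/3$. Monotonicity of $L^p$ norms then gives $\alpha\le3/8$ for all finite $p\ge8/3$.

### D.3 Upper bound for $p=\infty$

Let $\Gamma x=x-\nabla F(x)$, which is nonexpansive. We need a discrete form of an estimate of Brezis (1973): for all $x,y$ and $n\ge2$,
$$(1-1/n)\|\nabla F(\Gamma^nx)\|^2\le\|\nabla F(y)\|^2+\|x-y\|^2/n^2.\tag{9}$$

To prove it, let $u_i=\Gamma^ix$ and $g_i=\nabla F(u_i)$. Nonexpansiveness shows that $\|g_i\|$ is nonincreasing. Smoothness and convexity give
$$F(u_i)-F(u_{i+1})\ge\tfrac12(\|g_i\|^2+\|g_{i+1}\|^2),\qquad F(u_{i+1})-F(y)\le\tfrac12(\|u_i-y\|^2-\|u_{i+1}-y\|^2).$$
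Sum the second inequality and use the first:
$$2n(F(u_n)-F(y))+n(n-1)\|g_n\|^2+\|u_n-y\|^2\le\|x-y\|^2 .$$
By convexity, the first and third terms add up to at least $-n^2\|\nabla F(y)\|^2$. This proves (9).

Now run $x_{i+1}=x_i-\hat g_i$ from $x_0=0$. Here $\hat g_i$ has accuracy $1/(i+1)$ and uses $\tilde O((i+1)^2)$ rounds. With probability at least $1-T^{1-A}$, all estimates are accurate. All iterates then lie within $O(\log T)$ of a minimizer.

Fix $i\ge8$, and let $\bar n$ be the largest power of two that is at most $i/4$. For $n=2,4,\dots,\bar n$, put $P_n=\Gamma^nx_{i-2n+2}$. Nonexpansiveness gives $\|P_2-x_i\|\le4/i$, and $\|P_{2n}-x_{i-2n+2}\|\le4n/i$ for $n<\bar n$. By (9),
$$(1-1/n)\|\nabla F(P_n)\|^2\le\|\nabla F(P_{2n})\|^2+16/i^2\qquad(n<\bar n).$$
Taking $y$ to be a minimizer in (9) gives $\|\nabla F(P_{\bar n})\|=\tilde O(1/i)$. The product of $(1-1/n)^{-1}$ over powers of two is bounded, so $\|\nabla F(x_i)\|=\tilde O(1/i)$. Iteration $i$ ends by round $\tilde O(i^3)$, which proves that $1/3$ is attainable. Since $A$ is arbitrary, it is also attainable in every $L^p$.

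### D.4 Lower bound for $p=\infty$

Suppose some $\alpha\in(1/3,1/2)$ is attainable, and fix a small $\nu>0$. For large $T$, the algorithm respects the envelope $b_t=T^\nu t^{-\alpha}$ with probability at least $0.99$. Put $\varepsilon=100b_T$ and $t_0=\lfloor1/(400\varepsilon^2)\rfloor$.

Let $e$ be a uniformly random unit vector in high dimension, and let $a$ be uniform on $[1/8,1/4]$. Define
$$\varphi(v)=\max\{-\varepsilon\langle e,v\rangle,\ \varepsilon(2\|v\|-1),\ \|v\|-2\},\qquad\varphi_a(v)=\max\{\varphi(v),\ \tfrac12(\langle e,v\rangle-a)-\varepsilon a\}.$$
Use their Moreau envelopes $F,F_a$ and the feedback of D.2. Couple the two runs through the same $\omega_t$ and the same internal randomness.

In the run on $F$, let $v_t=\mathrm{prox}_\varphi(w_t)$ and $s_t=\langle e,v_t\rangle\mathbb 1\{\|v_t\|\le4\}$. Let $\tau_a$ be the first $t$ with $s_t\ge a$.

*The crossing occurs late.* When the first piece of $\varphi$ is active, the gradient has norm at most $2\varepsilon$. With probability at least $0.99$, no informative round before $t_0$ involves that piece. The fixed-word argument then gives $|\langle e,w_t\rangle|\le\|w_t\|/100$ for all $t\le t_0$, except with probability $0.01$. Since $w_t-v_t=-q\varepsilon e+\mu v_t$ with $q\in[0,1]$ and $\mu\ge0$, we get $s_t\le0.05+\varepsilon<1/8$. Thus $\tau_a>t_0$.

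*The crossing must occur.* If $\|\nabla F(w_T)\|\le\varepsilon/100$, then $\|v_T\|\le1$. The subgradient inequality at $e/3$ gives $-\varepsilon s_T\le-\varepsilon/3+\varepsilon/75$. Thus $s_T\ge1/4$ and $\tau_a\le T$.

*The crossing must be slow.* While $s_t<a$, the added piece is inactive. The two runs therefore make the same queries through round $\tau=\tau_a$.

Put $n(t)=\lfloor1/(100b_t^2)\rfloor$. With probability at least $0.99$, we have $\omega_t\ge b_\tau^2$ for $\tau\le t<\tau+n(\tau)$. If both runs respect the envelope, both receive zeros in these rounds. Their queries then agree through round $\min\{\tau+n(\tau),T\}$.

At a point $v$ with $\langle e,v\rangle>a+16\varepsilon$, only the added piece and $\|v\|-2$ can be active in $\varphi_a$. Their gradients $e/2$ and $v/\|v\|$ form an acute angle, so every subgradient has norm at least $1/3$. This exceeds $b_\tau$ for large $T$. The proximal points of the two runs are within $2b_\tau$ of each other, and $\varepsilon\le100b_\tau$. Hence
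$$s_t\le a+Cb_\tau\qquad\text{for }\tau\le t\le\min\{\tau+n(\tau),T\}.\tag{10}$$

Call $a$ *good* for a trajectory on $F$ if $t_0<\tau_a\le T$ and (10) holds. We have shown that $a$ is good with probability at least $0.95$. So for some trajectory, the good values have Lebesgue measure at least $1/16$.

On the other hand, cut each dyadic range $[t,2t)$, with $t=2^it_0$, into intervals of at most $n(t)+1$ rounds. At most $1+100tb_t^2$ intervals are needed. By (10), good values whose crossing times lie in one interval differ by at most $Cb_t$. The good values therefore have measure at most
$$C\sum_{t=2^it_0}(b_t+100\,tb_t^3)=O\big(T^\nu t_0^{-\alpha}+T^{3\nu}t_0^{1-3\alpha}\big).$$
Since $t_0\asymp T^{2(\alpha-\nu)}$ and $\alpha>1/3$, this tends to zero when $\nu$ is small. This contradiction completes the proof of Theorem 5.3. ∎
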